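# Planar Cycle Augmentation and Two-Page Book Embeddings for Maximum Degree Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar cycle augmentation asks whether a cycle through given vertices can be added to a planar graph without destroying planarity. When all vertices are given, it asks whether the graph has a two-page book embedding. The answer was known to be positive for planar graphs of maximum degree four, and for 3-connected planar graphs of maximum degree five. We prove that it is positive for every simple planar graph of maximum degree at most five, with no connectivity assumption. The planar embedding is chosen by the construction. Since there are counterexamples of maximum degree seven, six is the only degree bound left undecided.

## 1. Introduction

Reductions from planar satisfiability often need a cycle through the variables of a formula [10]. Desbois, Sankur and Schwarzentruber [4] isolated this requirement as *planar cycle augmentation*. Given a planar graph G and a set V′ of vertices, can a cycle on V′ be added so that the resulting multigraph is planar? They proved the problem NP-complete and introduced *kite-graphs* as a sufficient condition. They also proposed to look for further tractable classes and for connections with two-page book embeddings.

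For V′ = V(G), the positive instances are the *subhamiltonian* graphs, which are the graphs with a two-page book embedding [2]. Planar graphs without separating triangles are subhamiltonian [9]. So are planar graphs of maximum degree three, by Heath [7], and of maximum degree four, by Bekos, Gronemann and Raftopoulou [1] and independently Bauernöppel (see [8]).

For maximum degree five, Guan and Yang [6] obtained three pages. Hoffmann and Klemz [8] obtained two pages for 3-connected graphs. Their theorem restricts only the degrees of vertices on separating triangles, and it comes with a quadratic algorithm. To our knowledge the general case of degree five has remained open; see the overview in [3]. We settle it.

**Theorem 1.1.** *Every simple planar graph of maximum degree at most five has a two-page book embedding.*

A closed curve through all vertices passes through any subset of them. Hence planar cycle augmentation always succeeds on these graphs. In particular, a CNF formula has a variable cycle whenever its variable-clause graph is planar and has maximum degree at most five.

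The proof builds a kite-graph. We contract separating triangles, as in [8]. We then cover the contracted graph by Tutte cycles attached to one another, as in the construction of 2-walks by Gao, Richter and Yu [5]. The main new difficulty comes from 2-cuts, which force us to visit prescribed faces. We handle it by observing that a contracted triangle can always be visited twice, and that suitably enlarged triangles can be visited any number of times.

**Outline.** Section 2 gives the background. Section 3 states an inductive form of the theorem and reduces a minimal counterexample. Section 4 contracts it and shows how to undo the contractions. Section 5 studies the short cycles created by contraction, and Section 6 constructs the kite-graph.

## 2. Background

### 2.1 Links

In a plane graph, a *link* joins a vertex to an incident face through a specified angle. A *system* is a multiset of links, seen as a bipartite multigraph on the vertices and faces that it meets. A face is *visited* if it has a link, and *odd* if it has an odd number of links.

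**Property 2.1** (kite-graphs [4]). *If a connected plane graph has a connected system with two links at every vertex and no odd face, then it is subhamiltonian.*

Indeed, place a point in each visited face and take a non-crossing Euler tour.

When a system has two odd faces, we join them by an auxiliary edge, so that its components are Eulerian. Removing one link then never disconnects a component. Cutting an Euler tour at a vertex or face X gives trails, called *excursions*, which pair up the links at X. The component stays connected if we rejoin these trails into one closed trail.

Deleting an edge, or a vertex of degree two together with its links, merges two faces. This preserves parity and connectivity.

### 2.2 Tutte paths

**Theorem 2.2** (Thomassen [11]). *Let B be a 2-connected plane graph, u an outer vertex, v another vertex, and e an outer edge. There is a path P from u to v through e such that every component of B − P has at most three neighbors on P, and at most two if it contains an outer vertex.*

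Subdividing edges extends this to loopless multigraphs. Let Γ be a loopless plane triangulation, possibly with parallel edges. A *region* is the nonempty set of vertices inside a cycle of length two or three that has no chord inside. This cycle is its *boundary*.

**Lemma 2.3.** *Let K be a region with boundary O.*

*(a) Let ot be an edge from o ∈ O into K. There is a cycle C through ot in K ∪ {o} such that all components of K − C are regions. The edge ot traversed twice counts as a cycle, but is used only if it is the only edge from o into K.*

*(b) Let O = d₁d₂d₃, and let cᵢⱼ be the third vertex of the face inside O on dᵢdⱼ. There is a path C in K from c₁₂ to c₁₃ such that all components of K − C are regions.*

*Proof.* In (a), let A = O − o, and let B be the block of Γ[K ∪ {o}] containing ot. In (b), let A = O, and let B range over the blocks of Γ[K] on the way from c₁₂ to c₁₃. If B is a single edge, we take this edge.

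Otherwise, each outer edge of B lies in a face whose third vertex is in A. Call this vertex the *label* of the edge. A *turn* is an outer vertex at which the label changes. At any other outer vertex v ≠ o, whatever hangs from v outside B is enclosed by two edges from v to the label.

In (a), there is at most one turn besides o, since two would give a K₃,₃ minor. In (b), each turn is the vertex of B closest to one of c₁₂, c₁₃, c₂₃. So there is at most one turn besides the vertices where we enter and leave B. Apply Theorem 2.2 between o and t, or between the entry and the exit. Prescribe an outer edge other than ot, incident with the remaining turn if there is one. In (a), close the path with ot.

A component of K − C that meets B has at most three neighbors, all on C, or else two neighbors on C and one label. Any other component has one neighbor on C and at most two in A. In (b), this is because C separates d₁ from d₂ and d₃.

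Finally, O ∪ C induces a 2-connected graph, whose faces are bounded by chordless cycles. In a triangulation, the vertices inside such a cycle form one component adjacent to all of the cycle. Hence each component is a region. ∎

## 3. Frames and Their Reductions

**Definition 3.1.** A *frame* is a simple 2-connected planar graph with a triangle d₁d₂d₃ that can bound the outer face. Its vertices are the *posts*, and the other vertices are *inner*. Each post has one or two inner neighbors, and inner vertices have degree at most five. In an embedding with this outer face, the inner face on dᵢdⱼ is the *port* fᵢⱼ.

A *solution* is such an embedding with a connected system that has two links at each inner vertex and none at the posts. It has exactly two odd faces, and both are ports.

**Theorem 3.2.** *Every frame has a solution.*

*Proof of Theorem 1.1.* By [2], it suffices to treat a 2-connected graph, and we may assume that it is not a cycle. Replace a vertex v of degree at least three by three posts, each taking one or two consecutive edges. In a solution of this frame, contract the posts and link v to the two odd ports. Then apply Property 2.1. ∎

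In the rest of the paper, G is a counterexample to Theorem 3.2 with the fewest edges.

### 3.1 Pieces

A *piece between u and v* is a nonempty union K of components of G − {u,v} that contain no post. It is *traversable from u* if G[K ∪ {u,v}] + uv has an embedding with uv on the outer face, and a connected system with these properties:

- each vertex of K has two links, u has one, and v has none;
- the outer face is the only odd face.

**Claim 3.3.** *If u is inner and v has at most two edges to K, then K is traversable from u.*

*Proof.* The vertex u has at most four edges to K. If it has at least two, split it into posts d₁ and d₂, and put d₃ = v. This smaller frame has a solution, and one odd port, say f₁₃, contains d₃. Contract d₁d₂, link u to the other odd port, and delete d₁d₃.

Otherwise u has one neighbor x in K. The case K = {x} is immediate. If K is larger, then K − x is traversable from x by induction. Add u so that uxv is a face, and link u and x to this face. Delete xv if it is not an edge of G. ∎

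**Claim 3.4.** *A piece with one edge to u and at most two edges to v is a single vertex.*

*Proof.* Otherwise, replace the piece K by a vertex m adjacent to u and v, and take a solution. Let x be the neighbor of u in K. By Claim 3.3, K − x is traversable from x. Draw it in place of mv, with x in place of m and its odd side toward the face of the first link of m. Give the second link of m to x. This solves G. ∎

**Claim 3.5.** *Let K be the largest piece between u and v, where u is inner. Suppose that K is traversable from u, that u has at most two neighbors outside K ∪ {v}, and that v has at least two neighbors in K ∪ {u}. Then |K| = 1.*

*Proof.* Otherwise, replace K by a path umv, add uv if it is missing, and take a solution. The triangle umv is a face, so after we delete m, the edge uv borders a visited face.

Now u has at most one angle not adjacent to uv. If both links of u use that angle, move them to the visited face. Then u has a link to a face bordering uv. Replace this link by a traversal of K, drawn along uv in that face. This solves G. ∎

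**Claim 3.6.** *If uv is an edge, the largest piece K between u and v, if there is one, is a single vertex.*

*Proof.* Let u and v have a and b edges to K. If both are posts, the component of the inner vertices adjacent to the third post also uses an edge of u or v. So Claim 3.4 applies.

Otherwise a, b ≤ 3, and a post has only one edge to K. If a = b = 3, then only two edges leave K ∪ {u,v}, contrary to Claim 3.4. If {a,b} is {1} or {1,2}, Claim 3.4 applies. In the remaining cases we may assume a ≥ 2 and b ≤ 2, and Claims 3.3 and 3.5 apply. ∎

Call such a single vertex a *mark*, and call uv *marked*. Fix an embedding of G, and let G₁ be G without its marks. Then G₁ is 2-connected and has no *separating edge*, that is, no edge whose ends form a cut.

A mark can be put back, with two links, into any visited face that borders its edge. If G₁ has no inner vertex, G consists of the posts and two or three marks, and it clearly has a solution. So G₁ has an inner vertex.

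For a triangle T of G₁, every component of G₁ − T is adjacent to all three vertices of T. By planarity, there is at most one component on each side of T.

### 3.2 Marks between two triangles

**Claim 3.7.** *No marked edge with two inner ends lies on two triangular faces of G₁.*

*Proof.* Let xy be such an edge, with mark m and faces xyw and xyw′. Take a solution of G − xy. If both links of m go to one face, draw xy through the other face at m.

Otherwise, delete the marks of xw, xw′, yw and yw′, if any. The graphs G₁ − {x,y,w} and G₁ − {x,y,w′} are connected, so the faces at m are now T = xmyw and T′ = xmyw′. Let F₁, F₂, F₃, F₄ be the faces across xw, xw′, yw, yw′.

We modify the system so that both links of m go to one face. We also ensure that either T and T′ are both visited, or each of x and y is linked to two different faces. Then xy can be drawn. The deleted marks can be restored, since an end of two marked edges has degree three in G₁. Up to symmetry there are four cases, taken in order.

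1. *Both links of x go to one face.* Link x to T and T′ instead, and link m twice to T.

2. *The vertex x is linked to T and T′.* Then y is linked to T or T′, since otherwise these faces would be cut off. If y is linked to both, link each of x and m twice to T. Otherwise, move this link of y to the other of the two faces, and link m twice to T.

3. *The vertex x is linked to T and to F₁ or F₂.* To *shift* x is to move its link from T to T′ and link m twice to T′. If y is also linked to T, shift whichever of x and y is not paired with m by an excursion at T.

   Otherwise w has zero or two links to T. If F₁ or F₃ is visited, move these links there and shift x. If neither is visited, then x is linked to F₂, and y is linked to T′ and F₄. Move the links of w′ at T′, if any, to F₂, and shift y toward T.

4. *The vertex x is linked to F₁ and F₂, and y to F₃ and F₄.* Then w has one link to T, and w′ has one link to T′. Remove all links at T, T′, x, y and m. Number the loose ends F₁, w, F₃, F₄, w′, F₂ from 1 to 6. Each remaining component contains an even number of them.

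   They were joined as 16|25|34. They can be joined as 12|45|36, using the links wF₁ and w′F₄ and the path F₂, x, T, y, F₃. Symmetrically, they can be joined as 23|56|14.

   A joining is disconnected only if one of its pairs is the set of loose ends of a component. If both new joinings fail, then 12 and 56, or 45 and 23, or 36 and 14 are such sets. Then so is 34, 16 or 25, a contradiction. Use a connected joining, and link m twice to T. ∎

### 3.3 Separating triangles

Call an edge between posts *special* if it is marked, or if it lies on a triangle of G₁, other than the outer one, with a vertex inside. Each post has at most two inner neighbors, so at most one edge is special. We name the posts so that only d₁d₂ can be special.

Consider the triangles of G₁ that have a vertex inside and no edge between posts. They contain no post, since a post on one would have three inner neighbors. Call the outermost ones *heavy*.

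The *filling* of a heavy triangle T consists of the vertices of G₁ inside T and the marks of edges inside or on T. Every vertex of T has an edge leaving T outward in G₁. So T and its filling form a smaller frame. In a solution of it, any two vertices of T can be linked to the two odd ports, one to each.

**Claim 3.8.** *Heavy triangles are vertex-disjoint.*

*Proof.* By the degree bound, two heavy triangles that meet have the form uvw and uvw′. Moreover, u and v have no neighbors outside these triangles and their fillings.

Thus u, v and the two fillings form a piece K between w and w′. It is traversable from w: go from w through one filling to u, through the other to v, and then to the outer face. If K is the largest piece between w and w′, this contradicts Claim 3.5. Otherwise, only two edges leave the union of the largest piece and {w,w′}, contrary to Claim 3.4. ∎

Let G₂ be obtained from G₁ by emptying the heavy triangles. From now on, "marked" refers only to marks outside the fillings. We will prove the following.

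**Proposition 3.9.** *After reflecting some pieces, G₂ has a connected system with two links at each inner vertex and none at the posts, such that:*

1. *the odd faces are f₁₂ and f₁₃;*
2. *each heavy triangle is a face with exactly two links, from different vertices;*
3. *each marked edge with two inner ends borders a visited face.*

This contradicts the choice of G. Replace the two links in each heavy triangle by a solution of its filling. A marked edge from a post to an inner vertex borders two ports, one of which is odd. So all marks can be restored, except possibly one on d₁d₂. We draw that one in f₁₂ and link it to both of its faces.

## 4. Clusters

Contract each heavy triangle of G₂ to a vertex, called a *cluster*. The other vertices, including the posts, are *ordinary*. Then apply the following operations as long as possible, keeping loops and parallel edges.

- **Absorption.** A marked edge xy with ordinary inner ends lies on two faces of length three, and one of them has a cluster as its third vertex. Contract that face into a cluster.
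- **Merge.** A face of length two has two different clusters as its vertices. Contract it into a cluster.

Let Q be the result. By Claim 3.7, every marked edge of Q with two ordinary inner ends borders a face of length at least four.

A *hook* of a cluster X is an edge at X that is not a loop and borders no face of length two. It stands for a promise to connect X to one of the two faces of this edge. A hook *covers* the two angles of X at its edge, and a link covers its own angle.

**Definition 4.1.** A *draft* is a set of links and hooks with the following properties.

- (D1) Ordinary inner vertices have two links, posts have none, and clusters have an even number. The odd faces are f₁₂ and f₁₃.
- (D2) Each cluster has a covered angle, and none of its angles is covered twice.
- (D3) Each cluster is *slack*, unless the last operation on it was a merge. Slack means that it has an uncovered angle or at most four covered angles.

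**Lemma 4.2.** *A draft of Q can be expanded into a system on G₂ with two links at each inner vertex, none at the posts, and properties 1 and 2 of Proposition 3.9. Moreover:*

- *visited faces stay visited;*
- *each component stays connected, with clusters replaced by their vertices;*
- *each hooked cluster becomes connected to a face of its hook;*
- *each marked edge with an end in a cluster borders a face linked to one of its ends.*

*Proof.* We undo the operations in reverse order. The clusters that reappear will always be slack.

*Undoing a merge.* Let Z come from X and Y by contracting a face Θ. Let L and R be the faces on either side of Θ. They give one angle each at X, Y and Z. (If X or Y has no other edge, Z has a single such angle. We call it L and regard R as uncovered.) All hooks of Z, and all its links at other angles, pass to X or Y.

Suppose first that one of L and R, say R, has no link at Z. If R is uncovered, link X and Y to Θ. If a hook covers R, replace it by links from X and Y to R. Next, if L has a link, give it to the one of X and Y that has odd degree. If L has no link and both degrees are odd, link both to L, dropping any hook there. Now X and Y are connected, and R or Θ is uncovered at both.

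Suppose that L and R both have links. Give one to X and the other to Y. If the degrees are odd, link X and Y to Θ; each keeps an uncovered angle. If the degrees are even, Θ stays uncovered. Should X and Y now lie in different components, exchange the two links, which connects them.

*Undoing an absorption.* Let Z come from X by contracting T = Xxy, and let T′ be the other face at xy. The consecutive angles F₁, T, F₃ of X correspond to consecutive angles F₁, F₂, T′, F₄, F₃ of Z. Here x sees T, F₁, F₂, T′, and y sees T, F₃, F₄, T′. If x or y has degree less than four, we add imaginary edges and regard the missing angles among F₂, T′, F₄ as uncovered.

No hook borders T′, which has length at most two at Z. A hook between F₁ and F₂ is treated as an excursion between these angles. The link at F₂ will be made by x, and we redirect it to F₁. A hook between F₃ and F₄ is treated in the same way.

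To *attach* a trail ending at F ∈ {F₁,F₃}, delete the link of X at F if there is one. Otherwise add that link, dropping any hook that covers F. Let J be the set of linked angles among F₂, T′, F₄.

1. *J is empty or consists of the ends of one excursion.* There is a trail from T through x, the excursion and y to F₃, where T′ replaces the excursion if J is empty. Similarly, there is one from T through y and x to F₁. Choose one that ends at a covered angle if possible. Attach it there, and link X to T. Then F₁, F₃ or the other angle of a dropped hook is uncovered, or X has only two angles.

2. *J consists of ends of two different excursions.* Join them through x, T and y. The angle T of X stays uncovered.

3. *|J| = 3.* By symmetry, T′ is not paired with F₂. Link x to F₂ and T′, link y to F₄ and T, and link X to T. Then X is slack because Z is.

4. *J = {j}.* By symmetry, j ≠ F₄. If j is not paired with F₃, use the trail j, x, T, y, F₃ and attach it at F₃. Then T is uncovered.

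   If j is paired with F₃, replace the link of X at F₃ by the path X, T, y, F₃. Link x to j and F₁, and attach at F₁. Then F₃ is uncovered, or X has only two angles.

In each case no excursion is closed away from X, and x or y is linked to T or T′. Also, x and y each have links at two different angles, unless their degree is two. An end of a second marked edge has degree at most three, so that edge is served as well.

*Undoing a heavy triangle T.* Add imaginary edges so that each vertex of T has two outer edges. The six angles are alternately *private* to one vertex and *shared* by two. Treat a hook as an excursion between a shared angle on one of its sides and the private angle of its vertex. At the end, redirect the private link to the shared angle. By slackness, there are now two or four links.

Two different angles can be assigned to two different vertices. Join these vertices by a path through T, the third vertex and a shared angle.

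Four angles have two non-crossing pairings. Choose one that differs from the pairing by excursions. The two pairs span disjoint arcs of the cyclic order, so one pair lies among the three angles of a vertex u and spans its private angle.

The other pair can be assigned to the other two vertices, unless one of them, v, is the only one to see either angle. In that case, give this pair to v and assign the first pair to the remaining two vertices. Either way, one vertex joins one pair, and the other two vertices join the other pair through T.

Every vertex of T now has a link outside T. If it has a marked edge, this is its only outer edge, and the link borders it. ∎

## 5. Short Cycles in the Contracted Graph

### 5.1 Layers

We first remove the loops. Take the part of Q inside the outer triangle, or inside a loop. Delete everything inside further loops, and replace each of these loops by a pendant edge to a new ordinary vertex. We call the result a *layer*.

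The layer inside a loop at X is ignored if it has no vertex of Q other than X. Otherwise, we turn the loop into a triangle Xd₂d₃ with new posts. We add a post d₁ adjacent to these three vertices, so that d₁d₂d₃ is the outer triangle.

No face gets shorter, and different layers contain different angles of Q. So we treat the layers separately and delete the new vertices at the end.

Fix a layer. A *bundle* is a maximal sequence of at least two parallel edges separated by faces of length two. Replace each bundle by one edge, and call the result H. No bundle joins two clusters, since no merge is possible.

A cluster is *rigid* if it is a single heavy triangle with six edges, none in a bundle. Otherwise it is *flexible*. Section 3 gives the following.

- (H1) Every cut vertex of H is a flexible cluster.
- (H2) Every triangle of ordinary vertices with a vertex inside contains d₁d₂.
- (H3) No rigid cluster has two edges to the same ordinary vertex.

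For (H3), such edges would give a triangle of G₂ with a vertex inside and no edge between posts.

An *obstacle* is a cycle of H of length two or three that has a vertex inside, has no chord inside, and contains neither d₁d₂ nor d₁d₃. A vertex of an obstacle is *attached* to it if it has an edge inside. Every obstacle has an attached cluster, by (H1), (H2) and the absence of separating edges in G₂.

### 5.2 Pins

**Lemma 5.1.** *Each rigid cluster can choose at most two of its edges, called its pins, so that:*

- *(P1) If no flexible cluster is attached to an obstacle O, a pin of a vertex of O leads inside O. If moreover O has length two, both of its vertices have such pins.*
- *(P2) No edge is a pin at both ends.*

We prove the lemma in the rest of this section. We *charge* each obstacle to all its attached clusters, with one exception. Suppose that O = abc, that c lies inside a cycle formed by the edge ab of O and a parallel edge, and that a or b is an attached cluster. Then O is charged only to that cluster. If both qualify, O is charged only to the one at which its interior lies clockwise from ab.

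If O is charged to a rigid cluster X, the edges of X inside O form an *arc* of X. It is an interval in the cyclic order of the six edges.

**Claim 5.2.** *Two arcs of X are nested, or they are disjoint and not adjacent.*

*Proof.* Otherwise, each of the two obstacles has an edge at X in the arc of the other. Neither obstacle contains the other. Since each has a vertex inside the other, they are triangles XcY and XdY that use different edges XY.

The union of their interiors is the inside of the cycle formed by these two edges, and Y is attached to both. By (H3), Y is a cluster. The two interiors leave the edges XY in opposite directions, so one of the obstacles is charged only to Y. ∎

Thus X has at most three minimal arcs. If it has three, they are single edges alternating with three other edges, the *spokes*. We then call X a *pinwheel*, and the three obstacles its *leaves*. A leaf is *shared* if it is a triangle with another attached cluster.

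Two parallel spokes bound a leaf, so the exceptional charging rule never charges a leaf to its pinwheel. Hence a shared leaf is charged to all its attached clusters.

**Claim 5.3.** *Each pinwheel can release one shared leaf so that every obstacle stays charged to some cluster.*

*Proof.* Let the spokes of X lead to Y₁, Y₂, Y₃, and let the leaf Oᵢ lie between Yᵢ and Yᵢ₊₁, with indices modulo three. Number them so that the spoke to Yᵢ and the edge into Oᵢ leave the same vertex xᵢ of the heavy triangle.

The Yᵢ are not all equal, since the leaves would then cover the plane. They are not all ordinary either. Otherwise, by (H3), they would form a triangle with X inside, and by (H2) a leaf would contain d₁d₂.

If Yᵢ₊₁ is a cluster different from Yᵢ, then Oᵢ is shared. Otherwise a component inside Oᵢ would be adjacent only to xᵢ and to an ordinary Yᵢ, giving a cut vertex or separating edge of G₂. So X has at least as many shared leaves as there are different clusters among the Yᵢ.

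Suppose that X has only one shared leaf, and let W be the only cluster among the Yᵢ. We show that this leaf is not a leaf of W. If it were, W would be rigid, so by (H3) it would occur only once, say as Y₁. The shared leaf is then O₃, and W is not attached to O₁. Hence WY₂ leads inside the next leaf of W. The neighbor Y₃ of Y₂ is the end of a spoke of W, so it must lie on that leaf. This gives a second edge WY₃, contrary to (H3). So X can release O₃, and W keeps it.

Every other pinwheel puts weight 1/2 on each of two shared leaves. An obstacle with k ≥ 2 attached clusters receives weight at most k/2 ≤ k − 1. By Hall's theorem, these pinwheels can choose their leaves so that the obstacle is released at most k − 1 times. ∎

Each rigid cluster now chooses one pin in each minimal arc that it has not released. By Claim 5.2, these pins meet all its unreleased arcs. This gives (P1) for triangles. For an obstacle of length two, (H1) and (H3) show that both vertices are attached and rigid, and neither releases it.

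For (P2), suppose that XY is a pin at both ends. Then Y is inside an obstacle O charged to X, and X is inside an obstacle through Y. This forces O = Xab, with the second obstacle using a parallel edge ab, and X lies inside the cycle formed by the two edges ab. One of a and b is a cluster, and it is attached to O through Y. So O is not charged to X, a contradiction. This proves Lemma 5.1.

## 6. Construction of the Draft

In each inner face of H of length at least four, put a *node* and join it to all angles of the face. Then *split* each cluster with two pins into two adjacent *halves*, called *twins*. Both halves receive a copy of each pin, and each receives the edges on one side of the pins. Thus every angle of the cluster belongs to one half. We obtain a loopless triangulation Γ.

### 6.1 Choosing the cycles

We *reach* the vertices of Γ in steps, keeping the unreached vertices partitioned into regions. The posts count as reached. The first step takes the path of Lemma 2.3(b). In the layer inside a loop at X, this path is X alone, and it gives no links.

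Each later step chooses a region K with boundary O, giving priority to regions to which Rule 1 applies. It uses the first applicable rule below. Rules 1–5 give a cycle C with a distinguished vertex on O, its *owner*.

1. A half on O has its twin in K. Apply Lemma 2.3(a) to the edge joining them, with this half as owner.
2. An unsplit cluster on O has a pin leading into K. Apply the lemma to this pin.
3. The cycle O has no node. Apply the lemma to an edge of H from a flexible cluster on O into K.

Otherwise O has exactly one node F.

4. The node F has two edges into K, or its only edge into K leads to an ordinary vertex. Apply the lemma with owner F.

Otherwise the only edge from F into K leads to a cluster or half X, which is adjacent to the other vertices of O.

5. A cluster or half Y on O has at least two edges of H into K. Let C be the face FXY, with owner Y.
6. Otherwise O = FYZ, where Y belongs to a cluster. Reach X without a cycle, and give it a hook on XY. We call K a *flap*.

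**Claim 6.1.** *The objects required by Rules 3 and 6 exist.*

*Proof.* In Rule 3, no twin of a vertex of O is in K, so O projects to an obstacle of H. It avoids d₁d₂ and d₁d₃ because c₁₂ and c₁₃ are reached. A cluster with a pin leading inside is split, since Rule 2 does not apply. Both its halves are then on O. If no flexible cluster were attached, (P1) would give O length at least four.

In Rule 6, suppose that O = FY has length two. Then Y is a cut vertex of H, hence a cluster. It has two edges to X, since G₂ has no bridge, and Rule 5 applies. So O = FYZ. The vertices Y and Z are not both ordinary, since G₂ has no separating edge. ∎

Before turning a path or cycle C into links, we enlarge it. The first operation below has priority over the second.

- Suppose that an edge ab of C comes from H and lies in a face abt of Γ with t unreached. Apply Lemma 2.3(a) to the edge at. Splice the new cycle into C by replacing ab and at with bt.
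- Suppose that C uses a copy X₁t of a pin, and that the other copy X₂t lies in a face X₂ts with s unreached. Apply Lemma 2.3(a) to ts. Replace X₁t and ts by a *detour* from X₁ to s through the face of H containing X₂ts.

Call a face of H *closed* if its node is reached or, when it has no node, if its three corners in Γ are reached. After the enlargement, both faces at every edge of H used by C are closed.

### 6.2 Choosing the links

Contract the edges of C between twins. An edge to a node becomes a link, and a detour becomes links to its face. An edge of H is drawn on one of its two sides, which gives links from both ends to that face. An end of the initial path that is not a node is linked to its triangular port.

A *pass* is a pair of consecutive links of C at a cluster. It is *degenerate* if its links use the same angle. We maintain the following.

**Invariant 6.2.** *After each step:*

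- *(I1) No angle of a cluster is covered twice, and every reached node is visited.*
- *(I2) An angle whose face is not closed is uncovered, unless it is covered by a hook from Rule 6.*
- *(I3) Join each hook not from Rule 6 to either one of its faces. Then the reached part outside the flaps is connected. So is the reached part of each flap outside its smaller flaps.*

Initially, draw a copy of a pin on the side of the half that it uses. This is consistent by (P2). Draw the other edges on arbitrary sides.

At this point, a link of C shares an angle with a link of another pass only at the owner, and only in the angle of a boundary node. Indeed, twins have different angles. A detour enters a face that no edge used by the twin borders. All other angles used at the owner belong to its newly reached twin or were not closed before this step.

As long as possible, move an edge to its other side if this decreases the number of degenerate passes and does not make links of different passes share an angle. We tolerate such sharing at the owner when the move repairs the owner's pass.

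Suppose that a pass at X remains degenerate. One of its links comes from an edge e of H. Let R be the other side of e. Since e cannot be moved, one of two things holds:

- X is split, is not the owner, and has a link to R in another pass;
- the other end of e is a cluster with a link to R.

In both cases R is visited, and e is neither a bundle nor a new pendant edge. So e can serve as a hook.

If X is the owner, then R is visited by C itself. Indeed, under Rule 1 the owner's pass uses different halves and is never degenerate. Under the other rules, no newly reached half has a twin reached in an earlier step.

Delete each degenerate pass and give its cluster a hook on e. Omit the hook if the cluster is not the owner and has another link or hook. Finally, cancel two links at the same angle of a cluster. Drop a hook that shares an angle with a link or with a newer hook.

*Proof of Invariant 6.2.* All new links and hooks lie in closed faces, which gives (I2). What remains of C is a closed trail through all faces that C visited; in the first step, the auxiliary edge closes it. It is not reduced to one face unless that face is the owner.

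This trail is joined to the earlier part at the owner: through the node, through the owner's pass, or through a hook whose two faces both lie on the trail. Every other cluster of C lies on the trail, was reached earlier, or is hooked to two faces that are already connected.

At most one pair of links cancels. This removes one link from each of two Eulerian systems, which stay connected through the owner and the face. A dropped hook is redundant, since its cluster remains joined to the face at the shared angle. This gives (I1) and (I3). ∎

**Claim 6.3.** *The links and hooks of all layers form a draft of Q.*

*Proof.* Only (D3) remains. Consider first a flexible cluster whose last operation was not a merge. If it is a heavy triangle with at most five edges, it has at most four covered angles. Otherwise it has an angle in a face of length at most two. For an absorption, this is the face T′. Such a face lies within a bundle or in an ignored layer, so its angle is uncovered.

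Now let Y be rigid, and suppose that it is never the owner in Rule 5. If Y is split, it has at most one pass or initial hook per half. If Y is unsplit, it has one when it is reached and at most one more by Rule 2, after which the end of its pin is reached. So Y has at most four covered angles.

Otherwise, consider an innermost application of Rule 5 with owner Y. The cluster Y has at least two angles inside O besides the angle of F. By (I2), they are uncovered before this step. The exception in (I2) cannot occur here: the region would be attached only to Y, and Y would be a cut vertex.

The new pass covers the angle of F and one angle inside O. It is not degenerate: if XY is still on C and is drawn in F, moving it repairs both passes. No later rule makes Y an owner inside O. Since Rule 1 has priority, the twins of the vertices of O are already reached, so no later cycle outside O uses an edge of O or a copy of one. Hence an angle of Y stays uncovered. ∎

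### 6.3 Proof of Proposition 3.9

Consider a flap with boundary FYZ. Each cluster among Y and Z has just one edge into it. So its vertices form a piece of G₂ between two vertices.

Let R be the face other than F at XY. The flap has no link to F in the draft, and R has no link from outside the flap. The latter follows from (I2) and the priority of Rule 1, as in Claim 6.3. While expanding, we regard the two sides of this piece as faces of their own, separate from F and R.

Apply Lemma 4.2. By (I3), the links outside the flaps form a connected system, and so do the links of each flap. The system of a flap visits one of its two sides. This follows from the hook on XY or, if that hook was dropped, from the link or hook that replaced it.

If necessary, reflect the piece so that a visited side faces F. Since F is visited from outside, this connects the flap to the rest. The layers inside loops are connected to the rest through their clusters. So the whole system is connected, and it has properties 1 and 2.

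Finally, consider a marked edge with two inner ends. If an end is in a cluster, the edge borders a face linked to one of its ends, by Lemma 4.2. Otherwise it borders a face of Q of length at least four. This face has a node and is visited. Reflections preserve both facts, since links move with their piece, and the edges of F at X and the edge YZ all have an end in a cluster.

This proves Proposition 3.9, and with it Theorems 3.2 and 1.1. ∎

## 7. Perspectives

Theorem 1.1 fails for maximum degree seven, as the following example shows. Take the icosahedron with two poles and rings a₁…a₅ and b₁…b₅, where bᵢ is adjacent to aᵢ and aᵢ₊₁. For each of the edges a₁a₂, a₃a₄ and b₄b₅, put a vertex of degree three in both incident faces. Subdivide the other seven ring edges.

The result has maximum degree seven and a unique embedding. Its thirteen new vertices lie in different faces of the graph induced by the twelve old ones. A closed curve that crosses no edge and meets each old vertex once cannot reach them all.

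Maximum degree six remains open. It would also be interesting to know whether Theorem 1.1 holds when the embedding of a 2-connected graph is prescribed, and whether the cycle can be found in linear time.
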